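# The Price of Context in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search chooses its next computation by descending from the root, each node selecting a child from the statistics of its own subtree. Optimal metareasoning does not have this form, because the best computation below a node depends on the node's *context* in the rest of the tree. Hay and Russell (2011) raised this objection to UCT, and suggested seeking a drop-in replacement for its selection rule. We give a replacement that is provably close to optimal. In single-agent trees whose siblings are conditionally i.i.d., a rule that backs up two numbers per node does at least as well as the optimal metalevel policy when its computations are $6D^3$ times cheaper, where $D$ is the number of branching levels. Its regret can therefore be kept within a factor $6D^3$ of the optimum, whatever the branching factor, the distributions and the cost of computation. We also prove that in every finite metalevel probability model, however correlated, ignoring the value of an external alternative costs at most a universal constant factor in speed. Finally, we show that no such bounds hold with non-identically distributed siblings, with chance nodes, or against an opponent.

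## 1 Introduction

An agent that plans by simulation can examine only a small part of its lookahead tree, and must decide which part. Matheson (1968) and Russell and Wefald (1991) treated this as a decision problem in its own right: choose computations to maximize the utility of the final action less the cost of computing. The solution is the *optimal metalevel policy*. It is the natural standard for a search algorithm, but its states are entire search trees, and computing it directly is out of reach.

Practical algorithms follow UCT (Kocsis and Szepesvári, 2006), which runs the bandit rule UCB1 separately at each node. Hay and Russell (2011) criticized both the rule and the architecture. A bandit rule has the wrong objective and no notion of stopping. Moreover, *any* rule run separately at each node ignores context, and they showed that context can change which computation is best. Hay et al. (2012) proved that an optimal index policy need not exist, even for independent actions. They used value-of-information estimates at the root and kept UCT below it.

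Later work has supplied further approximations (Callaway et al., 2018; Sezener and Dayan, 2020) and fixed-confidence sample bounds (Kaufmann and Koolen, 2017). To our knowledge, it has remained open whether a rule that fits the architecture of UCT can approach the optimal metalevel policy.

A second line of work starts from Pandora's box (Weitzman, 1979). If the chosen alternative must be inspected completely, index policies are optimal, even on trees (Keller and Oldale, 2003; Boodaghians et al., 2020; Zhang, 2026). A metareasoner, however, may act at any time. This is *nonobligatory* inspection (Doval, 2018), which Zhang lists as an open direction for trees and which is NP-hard for general boxes (Fu et al., 2023).

Approximation schemes are known for single-stage boxes (Fu et al., 2023; Beyhaghi and Cai, 2023), and constant factors for several richer settings (Scully and Doval, 2024; Chawla et al., 2024; Bowers et al., 2025). These give up a fixed fraction of the total objective, which may exceed the whole value of deliberating. They do not bound regret by a multiple of the optimal regret.

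We give up no utility, and ask instead how much faster a machine must be to make up for ignoring context. This is the style of comparison used in asymptotic bounded optimality (Russell and Subramanian, 1995). The answers are as follows.

- In single-agent trees with conditionally i.i.d. siblings and $D$ branching levels, an explicit rule needs a speed-up of at most $6D^3$ (Theorem 1).
- For an arbitrary metalevel probability model whose context is an alternative of known value, a speed-up of 400 suffices (Theorem 2). The first result therefore extends to trees with arbitrary subproblems at their leaves (Theorem 3).
- With non-identically distributed siblings, or one chance node, the necessary speed-up can be $\exp(\Omega(\sqrt{\log(1/c)}))$ at constant branching depth, where $c$ is the cost of a computation (Theorem 4). Against an opponent it can be $\Omega(c^{-1/3})$ (Theorem 5).

Section 2 defines the model. Section 3 gives the selection rule and its analysis. Section 4 treats general models, Section 5 proves the lower bounds, and Section 6 describes what remains open.

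## 2 Monte Carlo tree search without context

### 2.1 Branching models

**Definition 1.** A **branching model** has a finite, ordered set of *types*. Each type $s$ has a value estimate $\mu(s)$ and is either terminal or expandable. Expanding a node of type $s$ draws a pair $(k,\lambda)$ from a finitely supported law depending on $s$, where $k\ge1$ and $\lambda$ is a distribution on later types. It then reveals $k$ children whose types $s_1,\dots,s_k$ are i.i.d. from $\lambda$. Different expansions use independent randomness, and the estimates are *coherent*:
$$\mathrm E\max_i\mu(s_i)\ge\mu(s).$$
The **branching depth** $D\ge1$ bounds the number of nodes with two or more children on any path.

Search begins with the root already expanded. The *frontier* consists of the revealed nodes that have not been expanded. A metalevel policy may expand any nonterminal frontier node at cost $c>0$, or stop and receive the largest $\mu$ on the frontier. An external alternative of value $u$ is included by replacing $\mu$ with $\max(\mu,u)$.

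Let $V^\pi(c)$ be the expected reward of policy $\pi$ less its expected cost, and let $V^*(c)=\max_\pi V^\pi(c)$. As in Hay and Russell (2011), the regret $R^\pi(c)$ is the expected reward after all possible computations, minus $V^\pi(c)$. Its minimum is $R^*(c)$.

**Example 1.** In Bernoulli sampling, the root has $k$ children of type $\mathrm{Beta}(1,1)$. An expansion takes one sample and produces one child, the new posterior, up to any fixed limit on the number of samples. Here $D=1$.

**Example 2.** Let a type be a state together with the reward accumulated on the way to it, and let $\mu$ be the expected return under a default policy. An expansion samples $k$ successors from that policy. After $D$ levels, expansions are repeated noisy evaluations of the finished plan. To charge separately for each successor, let an expansion produce $k$ identical placeholders, each of which expands into one successor.

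Only the prior treats siblings alike. Once revealed, they may differ arbitrarily in mean, uncertainty and shape.

### 2.2 Context-free policies

**Definition 2.** A policy is **context-free** if it finds each computation by a descent from the root, in which the choice at each node depends only on the history of that node's subtree and on private random numbers. The root decides when to stop. Every descent is charged as one computation.

A policy $\pi$ **matches the optimum with speed-up $L$** if $V^\pi(c/L)\ge V^*(c)$.

This is a demanding standard. Suppose the root has $k$ children, each with a fair $0/1$ utility that is revealed by its second expansion, the first revealing nothing. Take $c=1/16$. The myopic policy stops immediately on a machine of any speed. UCT tries every child before returning to any, and so needs a speed-up of $\Omega(k)$, even with an ideal stopping rule.

## 3 A replacement for UCB1

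| Symbol | Meaning |
|---|---|
| $(a_v,b_v)$ | The interval of node $v$, determined by its type. |
| $W_v$ | The surrogate value of $v$, determined by its complete subtree. |
| $Y_v$ | The largest surrogate value among the children of $v$. |
| $A_v,B_v$ | The bounds on $W_v$ maintained during search. |
| $\xi_v$ | An independent uniform number in $(0,1)$, used to break ties. |
| $\eta$ | $1/(D+1)$. |

Table 1: Notation.

### 3.1 Intervals

Hay and Russell (2011, Theorem 3) showed that the external values against which it pays to keep computing form an interval. We attach a relaxed version of this interval to each type. The construction applies recursively the reservation and backup values of Doval (2018) and the surrogate prices of Scully and Doval (2024), which extend those of Kleinberg et al. (2016).

Imagine the complete tree drawn in advance, and work upward. For a terminal type put $a=b=W=\mu$. For any other type, let $Y$ be the largest $W$ among the children, and put
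$$g(u)=\mathrm E\max(u,Y)-c-\max(u,\mu).$$
This function is continuous, nondecreasing for $u\le\mu$, nonincreasing for $u\ge\mu$, and negative for large $u$. So $\{g>0\}$ is either empty or an open interval $(a,b)$ containing $\mu$, with $b$ finite and $a$ possibly $-\infty$. If it is empty, put $a=b=\mu$. Define
$$\mathrm{clip}_v(x)=\min(b_v,\max(a_v,x)),\qquad W_v=\mathrm{clip}_v(Y_v).$$
The root is given the interval $(-\infty,\infty)$.

Each $W_v$ is one of the finite endpoints, of which there are at most two per type. All the intervals can therefore be tabulated with a number of arithmetic operations polynomial in the description of the model. The tree itself may be exponentially larger.

**Lemma 1.** *For a non-root node of a given type and every real $u$,*
$$\mathrm E\max(u,W)=\max\{u,\ \mu,\ \mathrm E\max(u,Y)-c\},\tag{1}$$
*where the last term is omitted for terminal types. Moreover $\mathrm EW\ge\mu$, with equality if $a$ is finite, and $\mathrm E(Y-b)^+=c$ if $a<b$.*

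*Proof.* The case $a=b$ is immediate. Otherwise $g(b)=0$ gives $\mathrm E(Y-b)^+=c$. For $u\in[a,b]$ we have $\max(u,W)=\max(u,Y)-(Y-b)^+$ and $g(u)\ge0$, which gives (1). For $u>b$ both sides equal $u$. If $a$ is finite, then $g(a)=0$ gives $\mathrm EW=\mathrm E\max(a,W)=\mu$, so both sides equal $\mu$ for $u<a$. Letting $u\to-\infty$ in (1) gives $\mathrm EW\ge\mu$. □

The next bound is a form of Whittle's (1980); see also Brown and Smith (2013).

**Lemma 2.** $V^*(c)\le\mathrm EW_{\rm root}$.

*Proof.* For a search tree, let $\Phi$ be the conditional expectation of the largest $W$ on its frontier. Initially $\mathrm E\Phi=\mathrm EW_{\rm root}$. Since $\mathrm EW\ge\mu$, the reward for stopping is at most $\Phi$.

Suppose $v$ is expanded, and condition on the largest $W$ elsewhere on the frontier, say $u$. By (1), $\mathrm E\max(u,Y_v)-c\le\mathrm E\max(u,W_v)$. So $\Phi$ less the accumulated cost is a supermartingale under every policy. □

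### 3.2 Interval search

Each node in the search tree stores two numbers $A_v$ and $B_v$, initially $a_v$ and $b_v$. Rank the children of a node by the pairs $(B_i,\xi_i)$, lexicographically from the largest. Call the node **settled** if it has only one child, or if its first child $i$ and second child $j$ satisfy $(A_i,\xi_i)>(B_j,\xi_j)$.

**Algorithm 1** Interval search

```
function Search(root)
    Update(root)
    while A[root] = −∞ do Descend(root)
    return a frontier node with the largest μ

function Descend(v)
    if v is terminal then return
    if v is on the frontier then expand v
    else if v has one child then Descend(that child)
    else with probability 1−η Descend(first child of v),
         and otherwise Descend(second child of v)
    Update(v)

function Update(v)
    i ← first child of v
    B[v] ← clip_v(B[i])
    if v is settled then A[v] ← clip_v(A[i]) else A[v] ← a_v
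```

This policy is context-free. By induction up the search tree,
$$a_v\le A_v\le W_v\le B_v\le b_v.\tag{2}$$

Working on the top two candidates until they separate is an old idea, found in B* (Berliner, 1979), LUCB (Kalyanakrishnan et al., 2012) and top-two sampling (Russo, 2016). Here, however, the bounds enclose a surrogate value that already accounts for the cost of further computation.

**Theorem 1.** *In every branching model, interval search with intervals computed for cost $c$ satisfies*
$$V^{\rm IS}\big(c/(6D^3)\big)\ \ge\ \mathrm EW_{\rm root}\ \ge\ V^*(c).$$
*Consequently, with intervals computed for cost $6D^3c$, it satisfies $R^{\rm IS}(c)\le6D^3R^*(c)$.*

The proof compares three procedures. An *oracle*, which is told the context of every node for free, attains the bound of Lemma 2, and interval search decides at least as well. A *certificate* makes at most $2D^2$ times as many expansions as the oracle on average. Interval search makes at most $eD$ expected descents per expansion in the certificate.

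### 3.3 An oracle that knows its context

To avoid ties we represent a context by a **cut**: a symbol $u^-$ or $u^+$ placed immediately below or above a real number $u$. The **key** of node $i$ is $K_i=(W_i,\xi_i)$. Any pair $\theta\in\mathbb R\times(0,1)$ induces a cut $[\theta]_i$ for node $i$, defined by
$$x>[\theta]_i\iff(x,\xi_i)>\theta.$$

Called on a node $v$ and a cut $t$, the oracle acts as follows.

- If $t>b_v$, it does nothing.
- If $t<a_v$, it *accepts* $v$.
- Otherwise it expands $v$, and calls itself on each child $i$ with the cut $t_i=\max(t,[K]_i)$, where $K$ is the best key among the siblings of $i$. An only child receives $t_i=t$.

It starts at the root with a cut $t_0$ below every finite endpoint. Its *payoff* is the sum of $\mu$ over accepted nodes, less $c$ for each non-root expansion. The oracle is not a policy, since it uses keys it has not paid to learn. We use repeatedly that, given the type of $i$, everything below $i$ is independent of $t_i$.

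**Lemma 3.** *The oracle accepts exactly one node $y^*$. If it makes $n_{\rm o}$ non-root expansions, then*
$$\mathrm E\mu(y^*)-c\,\mathrm En_{\rm o}=\mathrm EW_{\rm root}.$$

*Proof.* We show by induction that a call on $(v,t)$, for non-root $v$, accepts one node if $t<W_v$ and none otherwise. We also show that, for a fixed cut and type, its expected payoff is $\mathrm E[W_v;W_v>t]$.

Both claims are clear for $t>b_v$, and follow from Lemma 1 for $t<a_v$. In the remaining case, $t<W_v$ if and only if $t<Y_v$. Also $t_i<W_i$ if and only if $i$ has the best key and $t<Y_v$. This gives the first claim. The expected payoff is
$$-c+\mathrm E\sum_iW_i\mathbf 1[W_i>t_i]=-\mathrm E(Y_v-b_v)^++\mathrm E[Y_v;Y_v>t]=\mathrm E[W_v;W_v>t].$$
At the root the same sum appears without the charge $c$, and equals $\mathrm EW_{\rm root}$. □

**Lemma 4.** *The expected reward of interval search is at least $\mathrm E\mu(y^*)$.*

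*Proof.* Section 3.5 shows, without using this lemma, that the search stops almost surely.

First we show that if $v$ is in the search tree and $t<A_v$, then the oracle call on $(v,t)$ accepts a node of the search tree. If $t<a_v$, it accepts $v$. Otherwise $a_v<t<A_v\le b_v$. So $v$ is expanded and settled, and its first child $i$ has $A_i>t$. By (2), every sibling's key is below $(A_i,\xi_i)$. Hence $t_i<A_i$, and induction applies. When the search stops we have $t_0<A_{\rm root}$, so $y^*$ has been revealed.

Now fix a position $y$ in the tree. Condition on the algorithm's random numbers and on the outcomes of all expansions other than those at $y$ and below. This determines whether $y^*=y$, because the cuts on the path to $y$ depend only on the tie-breakers and on siblings of the nodes on that path.

Under this conditioning, coherence and Jensen's inequality make the largest $\mu$ on the frontier of $y$'s subtree a bounded submartingale, starting at $\mu(y)$. On the event $y^*=y$, the final reward is at least its final value. Sum over $y$. □

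### 3.4 Certificates

The oracle compares the best child with the second-best key, and the other children with the best key. A real search has to separate the children by one common threshold.

The **certificate** is defined like the oracle, except in the cuts it passes to $k\ge2$ children. Given $(k,\lambda)$, their keys are i.i.d. with an atomless law. Let $F$ be its distribution function in the lexicographic order, so that the quantiles $F(K_i)$ are independent and uniform. If $z>y$ are the two largest quantiles, put
$$\theta=F^{-1}\big(y+\eta(z-y)\big),\qquad t_i'=\max(t,[\theta]_i).$$
Almost surely $\theta$ is defined and lies strictly between the two best keys. We place it near the second key because the extra work in the winning subtree compounds from level to level, while that in the losing subtrees does not.

Write $n_{\rm o}(v,t)$ and $n_{\rm c}(v,t)$ for the numbers of non-root expansions in a call of the oracle and of the certificate. Write $n_{\rm c}$ for the certificate's total when started at the root with $t_0$. If $W_v<t<b_v$, then $Y_v<t$, and both procedures pass $t$ unchanged to every child. By induction,
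$$t>W_v\ \Longrightarrow\ n_{\rm c}(v,t)=n_{\rm o}(v,t).\tag{3}$$

**Lemma 5.** $\mathrm En_{\rm c}\le2D^2\,\mathrm En_{\rm o}$.

*Proof.* Put $\kappa_h=1+D^2\big((1+1/D)^h-1\big)$. We show that
$$\mathrm En_{\rm c}(v,t)\le\kappa_h\,\mathrm En_{\rm o}(v,t)$$
for every fixed cut $t$ and every type from which each path has at most $h$ branching nodes. The induction runs backward through the types. The two procedures treat $v$ itself alike, and pass the same cut to an only child. So it suffices to consider a child $i$ in a family of size $k\ge2$.

Condition on $(k,\lambda)$, on $\xi_i$, and on the complete subtree of $i$. Let $w=F(K_i)$. In both procedures, $i$ receives the cut $\max(t,[F^{-1}(x)]_i)$ for a random quantile $x$. For the oracle, $x$ is the maximum of $k-1$ uniform variables, with density $f(x)=(k-1)x^{k-2}$. For the certificate there are three cases.

- *Child $i$ has the best key.* Then $x=(1-\eta)y+\eta w<w$. Since $y\le x$, the density of $x$ is at most $f(y)/(1-\eta)\le f(x)/(1-\eta)$.
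- *Child $i$ has the second-best key.* Then $x=w+\eta(z-w)>w$. This case contributes density at most $(k-1)w^{k-2}/\eta$.
- *Child $i$ is lower.* Then $x>w$, and $(y,z)$ has density $(k-1)(k-2)y^{k-3}$ on $w<y<z$. Changing variables from $z$ to $x$ and integrating over $w<y<x$ gives density at most $(k-1)(x^{k-2}-w^{k-2})/\eta$.

So the density is at most $f(x)/(1-\eta)$ below $w$, and at most $f(x)/\eta$ above $w$. For $x>w$ the cut exceeds $W_i$, and (3) applies. Averaging over child $i$,
$$\begin{aligned}
\mathrm En_{\rm c}(i,t_i')&\le\frac1{1-\eta}\,\mathrm En_{\rm c}(i,t_i)+\Big(\frac1\eta-\frac1{1-\eta}\Big)\mathrm En_{\rm o}(i,t_i)\\
&\le\Big(\frac{\kappa_{h-1}-1}{1-\eta}+\frac1\eta\Big)\mathrm En_{\rm o}(i,t_i)=\kappa_h\,\mathrm En_{\rm o}(i,t_i).
\end{aligned}$$
The second inequality applies the induction hypothesis conditionally on $t_i$ and the type of $i$. Summing over the children completes the induction.

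Finally, $\kappa_D=2$ for $D=1$, and $\kappa_D\le1+(e-1)D^2\le2D^2$ for $D\ge2$. □

### 3.5 Finding the certificate

Interval search does not know the thresholds $\theta$. As in the analysis of LUCB, it makes progress against them anyway. Call a descent from $v$ **useful** for $(v,t)$ if it ends at a frontier node that the certificate call on $(v,t)$ expands.

**Lemma 6.** *Let $v$ be in the current search tree.*

1. *If $W_v<t<B_v$, the descent that always takes the first child is useful.*
2. *If $A_v<t<W_v$, some descent that takes a second child at most once is useful.*

*Proof.* In both cases $a_v<t<b_v$, so the certificate expands $v$. If $v$ is on the frontier we are done. Otherwise let $i$ be its first child, and use induction up the search tree.

For part 1, we have $W_i\le Y_v<t<B_i$, and $i$ receives the cut $t$. Apply part 1 to $i$.

For part 2, we have $t<Y_v$. If $i$ is an only child, then $A_i<t<W_i$, and part 2 applies to $i$. Otherwise let $j$ be the second child. There are four cases.

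- Child $i$ does not have the best key. By (2), $(B_i,\xi_i)>\theta$ and $B_i\ge Y_v>t$. So $W_i<t_i'<B_i$, and part 1 applies to $i$.
- Child $i$ has the best key and $A_i<t_i'$. Since $t_i'<W_i$, part 2 applies to $i$.
- Child $i$ has the best key and $t_j'<B_j$. Since $W_j<t_j'$, part 1 applies to $j$.
- We have $A_i>t_i'$ and $B_j<t_j'$. Then either $B_j<t<A_i$, or $(B_j,\xi_j)\le\theta<(A_i,\xi_i)$. Either way $v$ is settled, so $A_v=\mathrm{clip}_v(A_i)>t$. This contradicts the hypothesis. □

*Proof of Theorem 1.* Fix the complete tree and the tie-breakers. Until the search stops, $A_{\rm root}<t_0<W_{\rm root}$. By Lemma 6, each descent is useful with conditional probability at least
$$\eta(1-\eta)^{D-1}=\frac1D\Big(1+\frac1D\Big)^{-D}>\frac1{eD}.$$
At most $n_{\rm c}$ descents can be useful. By Lemma 5, the total number $N$ of descents satisfies
$$\mathrm EN\le eD\,\mathrm En_{\rm c}\le6D^3\,\mathrm En_{\rm o}.$$
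With $L=6D^3$, Lemmas 4, 3 and 2 now give
$$V^{\rm IS}(c/L)\ge\mathrm E\mu(y^*)-c\,\mathrm En_{\rm o}=\mathrm EW_{\rm root}\ge V^*(c).$$

Replacing $c$ with $Lc$ gives $R^{\rm IS}(c)\le R^*(Lc)$. The regret of any policy is its expected cost plus a decision loss, which is nonnegative by coherence. Hence $R^*(Lc)\le LR^*(c)$. □

## 4 Context effects in general models

### 4.1 An alternative of known value

A *finite metalevel probability model* $M$ consists of finitely many bounded action utilities and finitely many finite-valued computations, with any joint distribution. We allow a computation to have others as prerequisites. Let $V_u^*(c)$ be the optimal value when an external action of utility $u$ is also available.

Hay and Russell (2011, Example 2) showed that the best computation depends on $u$. How much can this dependence be worth?

A **schedule** $\sigma$ chooses each computation from the results of earlier ones, without seeing $u$. Let $V_u^\sigma(c)$ be the best value attainable by an agent that knows $u$ but must follow $\sigma$. The agent chooses only when to stop and which action to take.

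**Theorem 2.** *For every finite metalevel probability model and every $c>0$, there is a distribution over schedules such that*
$$\mathrm E_\sigma V_u^\sigma(c/400)\ge V_u^*(c)\qquad\text{for all real }u.$$

To prove this, fix contexts $u_1\le\dots\le u_n$ and deterministic optimal policies $\pi_1,\dots,\pi_n$ for them. Fix also the values of all the random variables in $M$. Policy $\pi_i$ then performs some number $f_i$ of computations. Put $d_i=1$ if it takes an action of $M$, and $d_i=0$ if it takes the external action. The bits $d_i$ need not be monotone.

Draw a random binary search tree on $\{1,\dots,n\}$ by choosing a uniform root and recursing on both sides. Follow the path that goes right at $p$ if $d_p=1$ and left otherwise. It ends in a gap with some number $\tau=\tau(d)$ of indices to its left. Context $i$ will take an action of $M$ if and only if $i\le\tau$.

That this procedure preserves the mean is due to Gergatsouli et al. (2020). We include the short proof.

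**Lemma 7.** $\mathrm E\tau=\sum_id_i$ *and* $\mathrm E\sum_{i\le\tau}u_i\le\sum_id_iu_i$.

*Proof.* Regard the root $p$ as overwriting bits. If $d_p=1$, it sets all bits to its left to 1. Otherwise it sets all bits to its right to 0.

Each pair $i<j$ with $d_i=0$ and $d_j=1$ raises bit $i$ when $p=j$, and lowers bit $j$ when $p=i$. These events are equally likely, and account for all the changes. So the expected sum is unchanged, and the expected weighted sum does not increase. Repeat in the remaining interval. □

Running the policies along the path one after another is too slow, because a single slow policy keeps every undecided context waiting. We therefore speculate on its answer.

Work in rounds. A main thread follows the path, performing one computation of its current policy $\pi_p$ per round. Whenever it arrives at a node $p$, two helper threads start at the roots of the two subtrees of $p$. Each follows the path within its own subtree in the same way, until the main thread leaves $p$. Let $T_i$ be the number of rounds until the bits found so far determine whether $i\le\tau$.

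**Lemma 8.** $\mathrm E\sum_iT_i\le95\sum_if_i$.

*Proof.* Let $\Delta_p\ge0$ be the value of $\tau$ with $d_p$ set to 1, minus its value with $d_p$ set to 0. Lemma 7 gives $\mathrm E\Delta_p=1$. Write $|q|$ for the size of the subtree at $q$.

Suppose the main thread is at $p$ and the helpers are at $q$ and $q'$. Every index left of the first helper's subtree, or right of the second's, is decided. So at most $\Delta_p+|q|+|q'|$ indices are undecided, where a finished helper contributes zero. Summing over rounds,
$$\sum_iT_i\le\sum_pf_p\Delta_p+\sum_{(p,q)}|q|\min(f_p,f_q).\tag{4}$$
In the last sum, $p$ ranges over the main path and $q$ over its two helper paths. The first sum has mean $\sum_pf_p$.

For the second sum, fix an integer $z\ge0$. Call index $i$ *slow* if $f_i>z$, and let $H$ be the number of slow indices. It suffices to show that the expected sum of $|q|$, over pairs with both $p$ and $q$ slow, is at most $94H$. Summing over $z$ then gives $94\sum_if_i$. We may assume $H\ge1$.

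Along any of these paths, let $n_j$ be the size of the $j$th subtree and $h_j$ its number of slow indices. A uniform pivot can be coupled so that $n_{j+1}\le\beta n_j$, where $\beta$ is uniform on $[1/2,1]$ and independent of the past. Direct integration gives
$$\mathrm E\beta=\tfrac34,\qquad\mathrm E\beta^{1/2}<\tfrac{13}{15},\qquad\mathrm E\beta^{-1/2}>\tfrac76.$$

Consider a helper path in a subtree of size $s$ with $h$ slow indices. Its $j$th node is slow with probability $h_j/n_j$. So the expected total size at its slow nodes is
$$\mathrm E\sum_jh_j\le\sum_j\mathrm E\sqrt{hn_j}\le7.5\sqrt{hs}.$$
By Cauchy–Schwarz, the same bound holds for the two helpers together, with $h$ and $s$ now referring to the subtree of $p$. Summing along the main path, the quantity we want is at most
$$7.5\,\mathrm E\sum_j\frac{h_j}{n_j}\sqrt{h_jn_j}\le7.5\,\mathrm E\sum_j\min\big(n_j,\ H^{3/2}n_j^{-1/2}\big).$$

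In the last sum, the terms with $n_j\le H$ have expected total at most $4H$. For the others, put $\psi(x)=\min(\sqrt2,\sqrt{H/x})$, with $\psi(0)=\sqrt2$. When $n_j>H$ the term equals $H\psi(n_j)$, and the expected increase of $\psi$ at that step is at least $\psi(n_j)/6$. The total increase is at most $\sqrt2$, so these terms contribute at most $6\sqrt2H$. Finally, $7.5(4+6\sqrt2)<94$. □

*Proof of Theorem 2.* The contexts $i\le\tau$ still need an action. A fourth thread runs the policies in an independent uniformly random order until one takes an action of $M$. All contexts $i\le\tau$ take that action.

Let $S=\sum_id_i$. If $S=0$, then $\tau=0$, and every context acts as its own policy does without waiting for this thread. Otherwise each policy is run with probability at most $1/S$, and independently $\mathrm E\tau=S$. So the expected total wait for the fourth thread is at most $\sum_if_i$ rounds.

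The action it finds is that of a uniformly random policy with $d_i=1$. Since $\mathrm E\tau=S$, the expected total utility from actions of $M$ equals that of the original policies. By Lemma 7, the expected total utility from external actions is at least theirs.

The four threads define a random schedule. Repeated computations are looked up, and any unused computations are appended at the end. Each context stops as soon as its action is known. Summed over contexts, the expected number of computations is at most $4\cdot96\sum_if_i\le400\sum_if_i$. Averaging over the variables of $M$,
$$\sum_i\mathrm E_\sigma V_{u_i}^\sigma(c/400)\ge\sum_iV_{u_i}^*(c).$$

Let $I$ be a compact interval containing all the utilities. There are finitely many deterministic schedules, and $V_u^\sigma(c/400)-V_u^*(c)$ is continuous in $u$. Approximating by empirical measures, we find that against every distribution of $u$ on $I$, some schedule makes this difference nonnegative on average. The minimax theorem gives one mixture of schedules that works for every $u\in I$. Below $I$ both sides are constant, and above $I$ both equal $u$. □

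Whittle (1980) showed that index policies remain optimal for controlled arms when each arm has one way of being run that is best against every external value. Theorem 2 says that every finite metareasoning problem satisfies this condition up to a constant speed-up.

### 4.2 Trees with subproblems

Now let each terminal node of a branching model carry an independent copy of a finite metalevel probability model, determined by its type. Once the node is revealed, the computations of this *subproblem* become available at cost $c$ each. The node's estimate $\mu$ is the largest posterior mean among the subproblem's actions. A subproblem may contain hidden variables, chance, or a whole game tree.

**Theorem 3.** *In every branching model with subproblems, some context-free policy matches the optimum with speed-up $2400D^3$.*

*Proof.* For a subproblem in a given state, $V_u^*(c)$ is convex in $u$, constant for small $u$, and equal to $u$ for large $u$. It therefore equals $\mathrm E\max(u,W)$ for a bounded variable $W$ whose distribution function is its right derivative. Use this $W$ at subproblems, and the recursion of Section 3.1 above them. The proof of Lemma 2 still gives $V^*(c)\le\mathrm EW_{\rm root}$, with the Bellman inequality replacing (1) inside subproblems.

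Next give each subproblem an independent schedule from Theorem 2. It becomes a chain of single-child nodes whose types record the schedule and the results so far. This is a branching model with the same $D$. Let $W'$ denote its surrogate values at cost $c/400$.

Along a chain, (1) is the Bellman equation for $V_u^\sigma(c/400)$. Averaging over the schedule, Theorem 2 gives
$$\mathrm E\max(u,W')\ge\mathrm E\max(u,W)\qquad\text{for all }u$$
at each subproblem. This inequality passes to maxima of independent variables, by replacing one variable at a time. It passes from $Y$ to $W$ by (1). Hence $\mathrm EW'_{\rm root}\ge\mathrm EW_{\rm root}$. Apply Theorem 1 to the new model at cost $c/400$. □

## 5 When context is indispensable

### 5.1 Unlike siblings and chance nodes

Theorem 2 might suggest that context is always cheap. An uncertain context, however, also determines at which stages a computation must be likely to end early if it is to be affordable.

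**Theorem 4.** *For a sequence of costs $c\to0$, there are single-agent trees with two branching levels, independent subtrees and utilities in $[0,1]$ in which every context-free policy needs speed-up $\exp(\Omega(\sqrt{\log(1/c)}))$. The same holds for a choice between a known alternative and a chance node that averages two i.i.d. subproblems.*

*Proof.* Let $m=2^q$, $G=m^2$ and $\ell=4q+1$. Consider the $m$ binary words made of a 1 followed by $q$ blocks, each either 1001 or 0110. Write $j[r]$ for the number of ones among the first $r$ letters of word $j$. For any distinct words $j$ and $J$, a block in which they differ contains a position $r<\ell$ with $j[r]<J[r]$.

The root has two children. One is a chain called the *leader*, labeled with a uniformly random word $J$ that is known from the start. The other is an expanded node $v$ whose children are $m$ chains called *challengers*, one for each word.

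Each chain has $\ell$ stages. Stage $r$ takes $G^{r-1}$ computations, the last of which reveals the result of an independent test. Challenger $j$ passes test $r$ with probability $G^{-j_r}$, and the leader with probability $G^{-(1-J_r)}$. In the last stage both probabilities are halved. All words have the same number of ones, so the leader and any given challenger both pass every test with probability $p=G^{-\ell}/4$.

The leader's utility is $1/3$ if it passes every test, and 1 otherwise. A challenger's utility is $2/3$ if it passes every test, and 0 otherwise. An unfinished leader thus has mean at least $2/3$, and an unfinished challenger at most $1/3$.

Let $E_j$ be the event that the leader and challenger $j$ are both seen to pass every test. The reward on stopping is the leader's posterior mean, which is a martingale, plus $1/3$ if some $E_j$ occurs.

Take $c=p/(12\ell)$. Running the leader and challenger $J$ together, stage by stage until one fails, uses $2\ell$ computations in expectation. The optimal net gain over stopping is therefore at least $p/3-2\ell c=p/6$.

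Now consider a context-free policy that performs $N$ computations, of which $N_0$ are on the leader and $N_j$ on challenger $j$.

*Mismatched pairs.* Condition on $J$, take $j\ne J$, and choose $r$ as above. On $E_j$ there is a first moment at which one of these two chains is about to take test $r+1$. Such a moment occurs with probability at most $\mathrm E(N_0+N_j)/G^r$. When it does, the conditional probability of $E_j$ is at most $pG^{j[r]+r-J[r]}\le pG^{r-1}$. Summing, and then averaging over $J$,
$$\Pr\Big(\bigcup_{j\ne J}E_j\Big)\le\frac{pm}{G}\,\mathrm EN=\frac pm\,\mathrm EN.$$

*The matched pair.* Consider the first moment at which either challenger $J$ is about to be visited or the leader is about to take test 2. The leader passes test 1 surely, so at that moment $E_J$ has conditional probability at most $p$. The leader takes test 2 with probability at most $\mathrm EN/G$.

The order in which $v$ would first visit its children is independent of $J$. So challenger $J$ is among the first $m/4$ with probability at most $1/4$, and is visited with probability at most $1/4+4\,\mathrm EN/m$.

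Altogether, $\Pr(\bigcup_jE_j)\le p/4+6p\,\mathrm EN/m$. With speed-up $L\le m/(24\ell)$, the net gain is at most
$$\frac p{12}+\Big(\frac{2p}m-\frac cL\Big)\mathrm EN\le\frac p{12}.$$
Since $\log(1/c)=\Theta(q^2)$, the first claim follows.

For the second claim, let the known alternative be $7/12$. Let each subproblem be, with equal probability and visibly, a copy of $v$ or a leader. Change the utilities so that a challenger is worth $1/3$ if it passes every test and 0 otherwise, and a leader is worth 1 if it passes every test and $2/3$ otherwise.

If the two subproblems are of the same kind, computation gains nothing. If they differ, their average exceeds $7/12$ only on some $E_j$, and then by $1/12$. The argument above applies with $c$ divided by 4. □

### 5.2 Opponents

Below an opponent's move, the context includes a window $[\alpha,\beta]$ as well as a threshold. In this section the utility of a move is its true minimax value.

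**Theorem 5.** *For every $m$ there is a game tree of constant depth, with $m$ possible computations and $c=1/(8m^3)$, in which every context-free policy has regret at least $\frac{m+1}2R^*(c)$ and needs speed-up at least $\frac{m+1}2>c^{-1/3}/4$.*

*Proof.* One subtree has value $X=\max_{j\le m}\min(H_j,Z_j)$, with independent leaves. The leaf $H_j\in\{0,1\}$ equals 1 with probability $1/j$ and cannot be observed. The leaf $Z_j$ is uniform on $\{(2j-1)/(2m),\ 2j/(2m)\}$, and one computation reveals it. The largest $j$ with $H_j=1$ is uniform on $\{1,\dots,m\}$. So $X=Z_I$ for a hidden uniform index $I$.

The ancestors of this subtree are determined by an independent uniform index $J$, known at the root. Put $\alpha=(2J-1)/(2m)$ and $\beta=2J/(2m)$. One move has utility $\min(\beta,\max(\alpha,X))$. The other has a known utility equal to the prior mean of the first, given $J$.

Only $Z_J$ affects the posterior mean of the first move, and it shifts that mean by $\pm1/(4m^2)$. Observing it is therefore worth $1/(8m^2)=cm$, and $R^*(c)\le c$.

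A context-free policy observes the $Z_j$ in an order independent of $J$. So the position $n_J$ of $Z_J$ in that order has mean $(m+1)/2$. The policy either pays for $n_J$ computations or forgoes $cm$ in expectation. With speed-up $L\ge1$, its regret is at least
$$\mathrm E\min(cn_J/L,\ cm)=\frac{c(m+1)}{2L}.$$
Both claims follow. □

## 6 Prospects for MCTS

For single-agent trees with conditionally i.i.d. siblings, the architecture of UCT can be kept. Replacing UCB1 with interval search brings it within $6D^3$ of optimal metareasoning, and supplies a stopping rule. For general decision processes and games, no replacement achieves a bound that depends on depth alone, so information must also be passed down the tree.

Three questions remain.

- *Depth.* We do not know whether any dependence on $D$ is necessary in Theorem 1. The constants have not been optimized.
- *Learning.* Our policies are given the model and, as in Hay and Russell (2011), are not charged for metalevel bookkeeping. Theorem 1 needs only two numbers per type, which makes them a natural target for function approximation. The effect of errors in them is not analyzed here. Theorems 2 and 3 are existence results, since their schedules are built from optimal policies for the subproblems.
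- *Shared hidden variables.* In a branching model, computations below one node say nothing about its siblings once their types are known. Theorem 3 lifts this restriction inside subproblems, but not between them.
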